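# A short proof of the optimistic convergence of gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei recently proved a dimension-free bound on the uniform deviation between empirical and population gradients, which improves from order $1/\sqrt n$ to order $1/n$ as the derivatives of the training losses become small. His proof combines two chaining arguments, a Talagrand-type concentration inequality, a fixed-point theorem for local Rademacher complexities, and peeling. In this paper, we give a short proof that needs none of these. We cover the parameter space by cells on which the loss derivatives are known up to a constant factor, and apply the ordinary Rademacher bound in each cell. We quote only the inequalities of Khintchine and McDiarmid. The resulting bound has explicit constants, fewer logarithmic factors and fewer assumptions.

## 1 Introduction

Algorithms for nonconvex learning usually guarantee a small empirical gradient. To conclude that the population gradient is also small, one needs to control the difference of the two uniformly over the parameter space [9, 13]. Such a bound is called optimistic if it improves when the model fits the data well [16].

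Lei [10, Theorem 3] obtained a bound that is both optimistic and dimension-free. For losses with $|\ell''|\le\beta|\ell'|$, he showed that, with probability at least $1-\delta$ and for all parameters $\mathbf w$,

$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2=\widetilde O\Big(\mathfrak R_{2n}(\widetilde{\mathcal F})\big(L_S^{1/2}(\mathbf w)+\beta G_\ell\,\mathfrak R_n(\mathcal G)\log(1/\delta)\big)\Big).\tag{1.1}$$

Here $L_S$ is the empirical mean of the squared loss derivative. The two Rademacher complexities depend on the training inputs and are typically of order $1/\sqrt n$.

We show that Eq. (1.1) has an elementary proof. Our contributions are the following.

- We replace localization by sublevel sets of $L_S$ with a cover by cells, in each of which all loss derivatives have a common, nearly tight envelope. This one construction replaces both chaining arguments, the fixed-point analysis and the peeling.
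- We prove every lemma that we use, including the combinatorial one. No covering number estimate or local Rademacher theorem is quoted.
- We recover Eq. (1.1) with the same data-dependent complexities. We also halve the exponents of $\log n$ and remove the dependence on the range of the predictors.

## 2 Related work

### 2.1 Uniform Convergence of Gradients

Mei, Bai and Montanari [13] bounded the deviation of gradients by covering the parameter space. Versions localized around a minimizer appear in [18, 19]. All of these bounds grow with the dimension. Foster, Sekhari and Sridharan [9] used vector contraction to get dimension-free bounds of order $1/\sqrt n$. The closest work to ours is [10], from which we take the statement, the quantity $L_S$ and the class $\widetilde{\mathcal F}$. We know of no other proof of Eq. (1.1).

### 2.2 Optimistic Bounds and Their Tools

Srebro, Sridharan and Tewari [16] proved optimistic bounds for smooth losses by estimating $\ell_\infty$ covering numbers at every scale and inserting them into an entropy integral. Both [15] and [10] follow this route. A cover of a double sample at a single scale is a classical device for margin bounds; see, e.g., [8].

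Our three auxiliary lemmas are forms of known results.

- Lemma 3 is Maurer's vector contraction inequality [11], applied to vectors with repeated coordinates. We reproduce his proof, which extends that of Meir and Zhang [14]. Repeating sample points is also how [16] bounds the fat-shattering dimension by a worst-case Rademacher complexity.
- Lemma 4, with its halving argument, is the Sauer–Shelah lemma for partial concept classes of Alon, Hanneke, Holzman and Moran [3]. Aiyer et al. [1] used that lemma to construct $\ell_\infty$ covers, sharpening [2].
- Lemma 5 is the standard data-dependent Rademacher bound (see [6]), written with an envelope.

The ghost sample is due to Vapnik and Chervonenkis [17]. Reading a self-bounding condition as multiplicative stability is familiar from Bach's analysis of logistic regression [4]. What we add is the way these tools are combined, which Section 5 describes.

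## 3 Problem Setting

### 3.1 Background

We keep the notation of [10]. Let $S=(\mathbf z_1,\dots,\mathbf z_n)$, with $\mathbf z_i=(\mathbf x_i,y_i)$, be an i.i.d. sample from a distribution on $\mathcal X\times\mathcal Y$. A parameter $\mathbf w\in\mathcal W\subseteq\mathbb R^d$ gives a real prediction $\Psi(\mathbf w;\mathbf x)$ and a loss $f(\mathbf w;\mathbf z)=\ell(y,\Psi(\mathbf w;\mathbf x))$. Writing $\ell'$ for the derivative in the second argument, we have

$$\nabla f(\mathbf w;\mathbf z)=a_{\mathbf w}(\mathbf z)\nabla\Psi(\mathbf w;\mathbf x),\qquad a_{\mathbf w}(\mathbf z):=\ell'(y,\Psi(\mathbf w;\mathbf x)).$$

For a finite list $A$ of examples, let $P_Ag$ be the average of $g$ over $A$, and let $\|g\|_A=(P_Ag^2)^{1/2}$. Define

$$F_S(\mathbf w)=P_Sf(\mathbf w;\cdot),\quad F(\mathbf w)=\mathbb E f(\mathbf w;\mathbf z),\quad L_S(\mathbf w)=\|a_{\mathbf w}\|_S^2,\quad L(\mathbf w)=\mathbb E\,a_{\mathbf w}(\mathbf z)^2 .$$

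As in [10], we take $\nabla F=\mathbb E\nabla f$ and assume that the events considered are measurable. We write $[n]=\{1,\dots,n\}$. The symbol $\log$ is the natural logarithm, and $\lesssim$ hides only a universal constant.

### 3.2 Complexity Measures

Throughout, the letter $\sigma$ denotes independent uniform signs.

**Definition 1.** For a class $\Phi$ of real functions on a set $U$ and a list $A=(u_1,\dots,u_m)\in U^m$, let

$$\mathfrak R_A(\Phi)=\frac1m\mathbb E_{\sigma}\sup_{\phi\in\Phi}\sum_{i=1}^m\sigma_i\phi(u_i),\qquad \mathfrak R_{U,m}(\Phi)=\sup_{A\in U^m}\mathfrak R_A(\Phi).$$

Lists may repeat points. This is also the convention of [10]; see the proof of Lemma 4 there.

Let $S_{\mathbf x}=\{\mathbf x_1,\dots,\mathbf x_n\}$ and $\widetilde X=S_{\mathbf x}\times\{1,2\}$, and let $\mathcal V$ be the Euclidean unit ball of $\mathbb R^d$. The classes in Eq. (1.1) are $\mathcal G=\{\Psi(\mathbf w;\cdot):\mathbf w\in\mathcal W\}$ and $\widetilde{\mathcal F}=\{\tilde f_{\mathbf w,\mathbf v}:\mathbf w\in\mathcal W,\mathbf v\in\mathcal V\}$, where

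$$\tilde f_{\mathbf w,\mathbf v}(\mathbf x,1)=\langle\nabla\Psi(\mathbf w;\mathbf x),\mathbf v\rangle,\qquad \tilde f_{\mathbf w,\mathbf v}(\mathbf x,2)=2G_\Psi\beta\,\Psi(\mathbf w;\mathbf x),$$

and $\beta,G_\Psi$ are the constants introduced below. We abbreviate

$$R_{\mathcal G}=\mathfrak R_{S_{\mathbf x},n}(\mathcal G),\qquad R_{\mathcal F}=\mathfrak R_{\widetilde X,2n}(\widetilde{\mathcal F}).$$

Both are functions of $S$. The complexities in Eq. (1.1) are

$$\mathfrak R_n(\mathcal G)=\max\{R_{\mathcal G},1/(\beta\sqrt n)\},\qquad \mathfrak R_{2n}(\widetilde{\mathcal F})=\max\{R_{\mathcal F},G_\Psi/\sqrt n\}.\tag{3.1}$$

## 4 Main Results

We use two assumptions, with positive constants $\beta,G_\ell,G_\Psi$.

**Assumption 1.** $|\ell''(y,s)|\le\beta|\ell'(y,s)|$ for all $y\in\mathcal Y$ and $s\in\mathbb R$.

**Assumption 2.** $|\ell'(y,s)|\le G_\ell$ and $\|\nabla\Psi(\mathbf w;\mathbf x)\|_2\le G_\Psi$ for all $y,s,\mathbf w,\mathbf x$.

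### 4.1 Optimistic Bounds

The next two results are proved in Section 6.3.

**Theorem 1** (Explicit optimistic bound)**.** *Suppose Assumptions 1 and 2 hold. For $\delta\in(0,1)$, put*

$$\eta=30\log_2(2n)\Big(\beta R_{\mathcal G}+\sqrt{\log(6/\delta)/n}\Big).$$

*With probability at least $1-\delta$, every $\mathbf w\in\mathcal W$ satisfies*

$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\le\big(48R_{\mathcal F}+11G_\Psi\eta\big)\big(4L_S^{1/2}(\mathbf w)+6G_\ell\eta\big).\tag{4.1}$$

**Corollary 2** (Theorem 3 of [10])**.** *On the same event, every $\mathbf w\in\mathcal W$ satisfies*

$$\|\nabla F_S(\mathbf w)-\nabla F(\mathbf w)\|_2\lesssim\mathfrak R_{2n}(\widetilde{\mathcal F})\Big(L_S^{1/2}(\mathbf w)\log(2n)\log^{1/2}\frac6\delta+\beta G_\ell\,\mathfrak R_n(\mathcal G)\log^2(2n)\log\frac6\delta\Big).$$

**Remark 1.** The factors hidden in Eq. (1.1) can be read from the last display in the proof of Theorem 3 in [10]. That display also has $\log^{1/2}(1/\delta)$ in front of $L_S^{1/2}$. Its two terms carry at least $\log^2n$ and $\log^4n$, where Corollary 2 has $\log n$ and $\log^2n$. Its logarithms also contain $\sup_{\mathbf w,\mathbf x}|\Psi(\mathbf w;\mathbf x)|$, which may be infinite here.

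**Remark 2.** We do not need three further hypotheses of [10]: quasi-convexity of $|\ell'(y,\cdot)|$, the condition $R_{\mathcal F}\lesssim G_\Psi$, and $G_\ell,G_\Psi\ge1$. The applications to shallow networks in [10, Section 6] insert complexity estimates into Eq. (1.1), so they follow from Corollary 2 in the same way.

### 4.2 Comparison of the Proofs

Table 1 lists what replaces each part of the earlier argument.

Table 1: The two proofs of Eq. (1.1).

| Task | Proof in [10] | This paper |
|---|---|---|
| Concentration | Talagrand-type inequality from [5] | Bounded differences |
| Complexity of the gradients | Entropy integral | Contraction in each cell |
| Comparing $L$ with $L_S$ | Second entropy integral and a fixed-point theorem from [7] | One function per cell, then Chebyshev's inequality |
| Uniformity in the value of $L_S$ | Peeling | Not needed |
| Combinatorics | Covering bound quoted from [16], for two classes at all scales | One class at one scale, proved in Lemma 4 |

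## 5 Idea and Novelty of the Proof

Take $G_\ell=G_\Psi=1$. The directional derivative $a_{\mathbf w}\langle\nabla\Psi,\mathbf v\rangle$ is a function of the pair $(\langle\nabla\Psi,\mathbf v\rangle,\beta\Psi)$. By Assumption 1, its size and its local Lipschitz constant are both at most of order $|a_{\mathbf w}|$. If $|a_{\mathbf w}|$ were bounded by a fixed function $c$, contraction and bounded differences would give a deviation bound proportional to the empirical norm of $c$. The optimistic rate requires this norm to be comparable to $L_S^{1/2}(\mathbf w)$.

We therefore cover $\mathcal W$ by cells on which $\max\{|a_{\mathbf w}|,n^{-1/2}\}$ varies by a factor of at most $4$ at each point of a double sample. The envelope $c$ of a cell is then tight for all of its members, so no peeling is needed. Comparing $c^2$ on the two halves of the sample controls $a_{\mathbf w}^2$ for all members at once, so no fixed point is needed.

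There are few cells because $\log|\ell'|$ is $\beta$-Lipschitz: knowing $\Psi$ to the *constant* accuracy $1/\beta$ determines $|a_{\mathbf w}|$ up to a constant factor. This is the main difference from [10, 16]. There, covers approximate the functions and must be refined through many scales. Here, the cover only fixes Lipschitz constants, and contraction handles all variation inside a cell.

## 6 Proofs on Optimistic Bounds

We quote two textbook facts.

- **Khintchine's inequality.** For real numbers $b_j$, we have $(\sum_jb_j^2)^{1/2}\le2\,\mathbb E|\sum_j\sigma_jb_j|$. This follows from Hölder's inequality and the bound $\mathbb E(\sum_j\sigma_jb_j)^4\le3(\sum_jb_j^2)^2$.
- **McDiarmid's inequality** [12]. Suppose $Z$ is a function of independent variables and changes by at most $b_i$ when the $i$-th variable changes. Then, for $t>0$, $Z\le\mathbb EZ+(\frac t2\sum_ib_i^2)^{1/2}$ with probability at least $1-e^{-t}$.

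We also use that, for nonnegative numbers,

$$u^2\le r^2+bu\quad\Longrightarrow\quad u\le r+b.\tag{6.1}$$

### 6.1 Three Elementary Lemmas

The first lemma shows that contraction to a worst-case complexity costs only the root mean square of the Lipschitz constants.

**Lemma 3** (Weighted contraction)**.** *Let $\Phi=\{\phi_\theta:\theta\in\Theta\}$ be a class of real functions on $U$, and let $u_{ik}\in U$ for $i\in[n]$, $k\in[p]$. Suppose that $g_i:\Theta\to\mathbb R$ and $c_i\ge0$ satisfy*

$$|g_i(\theta)-g_i(\theta')|\le c_i\Big(\sum_{k=1}^p\big(\phi_\theta(u_{ik})-\phi_{\theta'}(u_{ik})\big)^2\Big)^{1/2}\quad\text{for all }i,\theta,\theta'.$$

*Then, with $\lambda=(\frac1n\sum_ic_i^2)^{1/2}$,*

$$\frac1n\mathbb E\sup_\theta\sum_{i=1}^n\sigma_ig_i(\theta)\le4p\lambda\,\mathfrak R_{U,pn}(\Phi).$$

*Proof.* If $\lambda=0$, the left side is zero. Otherwise $\sum_i\lceil c_i^2/\lambda^2\rceil\le2n$, so there are integers $m_i\ge c_i^2/\lambda^2$ with sum $2n$. With fresh signs, define

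$$X_i(\theta)=2\lambda\sum_{j=1}^{m_i}\sum_{k=1}^p\sigma_{ijk}\,\phi_\theta(u_{ik}).$$

Khintchine's inequality gives $|g_i(\theta)-g_i(\theta')|\le\mathbb E|X_i(\theta)-X_i(\theta')|$. Hence, for any fixed $A:\Theta\to\mathbb R$,

$$\begin{aligned}2\,\mathbb E\sup_\theta\,(A+\sigma_ig_i)(\theta)&=\sup_{\theta,\theta'}\big[A(\theta)+A(\theta')+g_i(\theta)-g_i(\theta')\big]\\&\le\mathbb E\sup_{\theta,\theta'}\big[A(\theta)+A(\theta')+|X_i(\theta)-X_i(\theta')|\big]=2\,\mathbb E\sup_\theta\,(A+X_i)(\theta).\end{aligned}$$

In the last step, symmetry in $\theta,\theta'$ removes the absolute value, and $-X_i$ has the same law as $X_i$.

Conditioning on the other terms, we can thus replace each $\sigma_ig_i$ by $X_i$ in turn. The process $\sum_iX_i$ is $2\lambda$ times a Rademacher sum over $2pn$ points of $U$. Splitting these points into two lists of length $pn$ gives $\mathbb E\sup_\theta\sum_iX_i(\theta)\le4\lambda pn\,\mathfrak R_{U,pn}(\Phi)$. □

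The second lemma produces the cells. Let $E$ be a set of size $M$, and for each $e\in E$ let $W_e^+,W_e^-$ be disjoint subsets of $\mathcal W$. Call $V\subseteq\mathcal W$ a *cell* if there is no $e$ for which $V$ meets both $W_e^+$ and $W_e^-$. Say that $V$ *shatters* $D\subseteq E$ if $V\cap\bigcap_{e\in D}W_e^{\tau_e}\neq\emptyset$ for every $\tau\in\{+,-\}^D$. In particular, $V$ shatters $\emptyset$ exactly when $V\ne\emptyset$.

**Lemma 4** (Covering by cells, after [3])**.** *If $D$ is a largest set shattered by $\mathcal W$, then $\mathcal W$ is a union of at most $(M+1)^{|D|\log_2(M+1)}$ cells.*

*Proof.* Let $s(V)$ count the sets shattered by $V$. For every $e$,

$$s(V\cap W_e^+)+s(V\cap W_e^-)\le s(V).$$

Indeed, a set shattered by either part omits $e$ and is shattered by $V$. If both parts shatter it, then $V$ also shatters its union with $\{e\}$.

So one of the two parts, call it $V_e$, has $s(V_e)\le s(V)/2$. The remainder $V\setminus\bigcup_eV_e$ is a cell, because it misses one set of each pair.

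We claim that if $s(V)<2^{j+1}$, then $V$ is a union of at most $(M+1)^j$ cells. For $j=0$ this holds because a set that is not a cell shatters both $\emptyset$ and a singleton. For $j\ge1$, induction applied to the sets $V_e$ gives at most $M(M+1)^{j-1}+1\le(M+1)^j$ cells. Finally, take $j=\lfloor\log_2s(\mathcal W)\rfloor$ and note that $s(\mathcal W)\le(M+1)^{|D|}$. □

For the third lemma, fix a list $T$ of $2n$ examples arranged in pairs $(\mathbf z_i^+,\mathbf z_i^-)$. We treat its entries as distinct points even when their values coincide. Independent uniform signs $\epsilon_i$ split $T$ into

$$S=(\mathbf z_i)_{i\in[n]}=(\mathbf z_i^{\epsilon_i})_{i\in[n]},\qquad S'=(\mathbf z_i^{-\epsilon_i})_{i\in[n]}.\tag{6.2}$$

**Lemma 5** (Random halves)**.** *Fix $t>0$, a function $c:T\to[0,1]$, and a class $\mathcal H$ of functions with $|g|\le c$ on $T$ for all $g\in\mathcal H$. Each of the following holds with probability at least $1-e^{-t}$ over $\epsilon$:*

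$$\sup_{g\in\mathcal H}(P_Tg-P_Sg)\le2\mathfrak R_S(\mathcal H)+5\|c\|_T\sqrt{t/n},\tag{6.3}$$

$$\|c\|_T\le\|c\|_S+5\sqrt{t/n}.\tag{6.4}$$

*Proof.* Let $Z=\sup_g(P_Tg-P_Sg)-2\mathfrak R_S(\mathcal H)$. The $\mathbf z_i$ are independent and $\mathbb E_\epsilon P_Sg=P_Tg$. If $(\bar{\mathbf z}_i)$ is obtained from an independent copy of $\epsilon$, then Jensen's inequality and symmetry give

$$\mathbb E\sup_g(P_Tg-P_Sg)\le\frac1n\mathbb E\sup_g\sum_i\sigma_i\big(g(\bar{\mathbf z}_i)-g(\mathbf z_i)\big)\le2\,\mathbb E\,\mathfrak R_S(\mathcal H).$$

Thus $\mathbb EZ\le0$. Flipping $\epsilon_i$ changes $Z$ by at most $b_i=3(c(\mathbf z_i^+)+c(\mathbf z_i^-))/n$, and $\sum_ib_i^2\le36\|c\|_T^2/n$. McDiarmid's inequality yields Eq. (6.3).

For Eq. (6.4), apply Eq. (6.3) to the singleton $\{c^2\}$, whose Rademacher complexity is zero, and use Eq. (6.1). □

### 6.2 Comparison of Two Samples

It suffices to prove Theorem 1 when $G_\ell=G_\Psi=1$. To see this, replace $\Psi$ by $\Psi/G_\Psi$, $\ell(y,s)$ by $\ell(y,G_\Psi s)/(G_\ell G_\Psi)$, and $\beta$ by $\beta G_\Psi$. This leaves $\eta$ unchanged and divides both sides of Eq. (4.1) by $G_\ell G_\Psi$. With this normalization, define

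$$q_{\mathbf w}=\max\{|a_{\mathbf w}|,n^{-1/2}\}\le1,\qquad\rho(\mathbf w)=4L_S^{1/2}(\mathbf w)+6\eta,$$

and note that $\eta\ge30/\sqrt n$.

By Assumption 1, $e^{-2\beta s}\ell'(y,s)^2$ is nonincreasing in $s$ and $e^{2\beta s}\ell'(y,s)^2$ is nondecreasing. Therefore $|\ell'(y,s')|\ge e^{-\beta|s-s'|}|\ell'(y,s)|$ for all $s,s'$. In particular, $\ell'(y,\cdot)$ vanishes everywhere or nowhere, so it never changes sign. Write $\Delta=|\Psi(\mathbf w;\mathbf x)-\Psi(\mathbf w';\mathbf x)|$. Using $1-e^{-u}\le u$ for the second inequality, we get at every $\mathbf z=(\mathbf x,y)$

$$|\log q_{\mathbf w}-\log q_{\mathbf w'}|\le\beta\Delta,\qquad|a_{\mathbf w}-a_{\mathbf w'}|\le\max\{q_{\mathbf w},q_{\mathbf w'}\}\,\beta\Delta.\tag{6.5}$$

**Lemma 6.** *Suppose Assumptions 1 and 2 hold with $G_\ell=G_\Psi=1$, and let $S'$ be an independent copy of $S$. With probability at least $1-\delta/2$, every $\mathbf w\in\mathcal W$ satisfies*

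$$L_{S'}(\mathbf w)\le2\rho(\mathbf w)^2,\qquad\|\nabla F_{S'}(\mathbf w)-\nabla F_S(\mathbf w)\|_2\le(48R_{\mathcal F}+10\eta)\,\rho(\mathbf w).\tag{6.6}$$

*Here $R_{\mathcal F}$, $\eta$ and $\rho$ are computed from $S$ alone.*

*Proof.* Generate $(S,S')$ by drawing $2n$ i.i.d. examples $T$ and splitting them as in Eq. (6.2). We fix $T$ and bound the probability over $\epsilon$.

*Step 1: the cells.* Apply Lemma 4 with $E=T\times\{0,\dots,n-1\}$ and

$$W_{\mathbf z,j}^+=\{\mathbf w:q_{\mathbf w}(\mathbf z)\ge2^{-j}\},\qquad W_{\mathbf z,j}^-=\{\mathbf w:q_{\mathbf w}(\mathbf z)\le2^{-j-1}\}.$$

We obtain a largest shattered set $D$ and a cover of $\mathcal W$ by $N$ nonempty cells. Neither depends on $\epsilon$.

Since $W_{\mathbf z,j}^+\cap W_{\mathbf z,j'}^-=\emptyset$ for $j<j'$, each $\mathbf z$ occurs in at most one element of $D$. Let $\chi:T\to\{0,1\}$ indicate the points that occur. Then $|D|=2n\|\chi\|_T^2$. As $M+1=2n^2+1\le(2n)^2$ and $8\log2<6$, Lemma 4 gives

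$$\log N\le6n\,\|\chi\|_T^2\log_2^2(2n).\tag{6.7}$$

For a cell $V$, define $c_V=\sup_{\mathbf w\in V}q_{\mathbf w}$ and $\mathcal H_V=\{\langle\nabla f(\mathbf w;\cdot),\mathbf v\rangle:\mathbf w\in V,\mathbf v\in\mathcal V\}$. Every $g\in\mathcal H_V$ has $|g|\le c_V\le1$. Moreover,

$$q_{\mathbf w}\le c_V\le4q_{\mathbf w}\quad\text{on }T,\text{ for every }\mathbf w\in V.\tag{6.8}$$

To check this, take $\mathbf w'\in V$ and $\mathbf z\in T$. Since $2^{1-n}\le n^{-1/2}$, some $j\in\{0,\dots,n-1\}$ satisfies $2^{-j}\le q_{\mathbf w'}(\mathbf z)\le2^{1-j}$. The cell meets $W^+_{\mathbf z,j}$, so it misses $W^-_{\mathbf z,j}$. Hence $q_{\mathbf w}(\mathbf z)>2^{-j-1}\ge q_{\mathbf w'}(\mathbf z)/4$.

*Step 2: one union bound.* Put $t_0=\log(6/\delta)$ and $t=t_0+\log N$. Apply Eq. (6.4) to $\chi$ with parameter $t_0$. Apply Eqs. (6.3) and (6.4) to each pair $(c_V,\mathcal H_V)$ with parameter $t$. The total failure probability is at most $e^{-t_0}+2Ne^{-t}=\delta/2$. From now on, fix an $\epsilon$ for which all of these inequalities hold.

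*Step 3: there are few cells.* When $\chi(\mathbf z_i)=1$, let $j_i$ be the index with $(\mathbf z_i,j_i)\in D$. Because $D$ is shattered, for each sign vector $\sigma$ there is a $\mathbf w$ with

$$\sigma_i\big(\log_2q_{\mathbf w}(\mathbf z_i)+j_i+\tfrac12\big)\ge\tfrac12\quad\text{whenever }\chi(\mathbf z_i)=1.$$

Sum over these $i$ and average over $\sigma$; the terms $\sigma_i(j_i+\frac12)$ have mean zero. Then apply Lemma 3 with $\Phi=\mathcal G$, $p=1$ and $c_i=\beta\chi(\mathbf z_i)$, as Eq. (6.5) allows:

$$\frac{\log2}{2}\|\chi\|_S^2\le\frac1n\mathbb E_\sigma\sup_{\mathbf w}\sum_i\sigma_i\chi(\mathbf z_i)\log q_{\mathbf w}(\mathbf z_i)\le4\beta\|\chi\|_SR_{\mathcal G}.$$

Thus $\|\chi\|_S\le12\beta R_{\mathcal G}$. Combining this with Eq. (6.7) and Eq. (6.4) for $\chi$, we get

$$\sqrt{t/n}\le\sqrt{t_0/n}+\sqrt6\log_2(2n)\big(12\beta R_{\mathcal G}+5\sqrt{t_0/n}\big)\le\eta.\tag{6.9}$$

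*Step 4: inside a cell.* Let $g,g'\in\mathcal H_V$ correspond to $(\mathbf w,\mathbf v)$ and $(\mathbf w',\mathbf v')$, and put $\Delta_k=|\tilde f_{\mathbf w,\mathbf v}(\mathbf x_i,k)-\tilde f_{\mathbf w',\mathbf v'}(\mathbf x_i,k)|$. We have $g(\mathbf z_i)=a_{\mathbf w}(\mathbf z_i)\tilde f_{\mathbf w,\mathbf v}(\mathbf x_i,1)$ and $|\tilde f_{\mathbf w',\mathbf v'}(\mathbf x_i,1)|\le1$. So Eq. (6.5) gives, at the point $\mathbf z_i$,

$$|g-g'|\le|a_{\mathbf w}|\Delta_1+|a_{\mathbf w}-a_{\mathbf w'}|\le c_V\big(\Delta_1+\tfrac12\Delta_2\big)\le\tfrac32c_V\big(\Delta_1^2+\Delta_2^2\big)^{1/2}.$$

Lemma 3 with $\Theta=V\times\mathcal V$ and $p=2$ now shows that

$$\mathfrak R_S(\mathcal H_V)\le12\|c_V\|_SR_{\mathcal F}.\tag{6.10}$$

Finally, let $\mathbf w\in\mathcal W$, and let $V$ be a cell of the cover containing it. By Eqs. (6.8), (6.4) and (6.9),

$$\|c_V\|_S\le4L_S^{1/2}(\mathbf w)+4/\sqrt n,\qquad\|c_V\|_T\le\|c_V\|_S+5\eta\le\rho(\mathbf w).$$

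The first claim follows from $L_{S'}(\mathbf w)\le\|c_V\|_{S'}^2\le2\|c_V\|_T^2$. For the second, use $P_{S'}-P_S=2(P_T-P_S)$ together with Eqs. (6.3), (6.9) and (6.10):

$$\|\nabla F_{S'}(\mathbf w)-\nabla F_S(\mathbf w)\|_2\le2\sup_{g\in\mathcal H_V}(P_Tg-P_Sg)\le48R_{\mathcal F}\|c_V\|_S+10\eta\|c_V\|_T.$$

Both norms are at most $\rho(\mathbf w)$. □

### 6.3 Proof of Theorem 1

It remains to remove the ghost sample $S'$.

*Proof of Theorem 1.* We keep the normalization $G_\ell=G_\Psi=1$. Fix a sample $S$ for which Eq. (4.1) fails, and fix a $\mathbf w$ at which it fails. We omit $\mathbf w$ from the notation.

Since $\|\nabla f\|_2\le|a|\le1$, both $\mathbb E\|\nabla F_{S'}-\nabla F\|_2^2$ and $\mathbb E(L_{S'}-L)^2$ are at most $L/n$. By Chebyshev's inequality, with probability at least $1/2$ over $S'$,

$$\|\nabla F_{S'}-\nabla F\|_2\le2\sqrt{L/n}\qquad\text{and}\qquad L\le L_{S'}+2\sqrt{L/n}.$$

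For such an $S'$, Eq. (6.6) must fail. Otherwise Eq. (6.1) would give $\sqrt L\le\sqrt2\rho+2/\sqrt n\le2\rho$, and then

$$\|\nabla F_S-\nabla F\|_2\le(48R_{\mathcal F}+10\eta)\rho+4\rho/\sqrt n\le(48R_{\mathcal F}+11\eta)\rho,$$

contrary to the choice of $\mathbf w$. Integrating over $S$ and applying Lemma 6, we conclude that

$$\tfrac12\Pr\{\text{Eq. (4.1) fails for some }\mathbf w\}\le\Pr\{\text{Eq. (6.6) fails for some }\mathbf w\}\le\delta/2.\qquad\square$$

*Proof of Corollary 2.* We return to general $G_\ell,G_\Psi$. Given $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_n\in S_{\mathbf x}$, form a list in $\widetilde X^{2n}$ whose first $n$ entries are $(\tilde{\mathbf x}_i,2)$. Jensen's inequality over the last $n$ signs gives

$$2nR_{\mathcal F}\ge2G_\Psi\beta\,\mathbb E_\sigma\sup_{\mathbf w}\sum_{i=1}^n\sigma_i\Psi(\mathbf w;\tilde{\mathbf x}_i).$$

Hence $G_\Psi\beta R_{\mathcal G}\le R_{\mathcal F}$, and Eq. (3.1) gives $G_\Psi\beta\,\mathfrak R_n(\mathcal G)\le\mathfrak R_{2n}(\widetilde{\mathcal F})$.

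Put $\kappa=\log_2(2n)\log^{1/2}(6/\delta)\ge1$. By Eq. (3.1), $\eta\le60\kappa\beta\,\mathfrak R_n(\mathcal G)$. The first factor in Eq. (4.1) is therefore $\lesssim\kappa\,\mathfrak R_{2n}(\widetilde{\mathcal F})$, and the second is $\lesssim L_S^{1/2}(\mathbf w)+\kappa\beta G_\ell\mathfrak R_n(\mathcal G)$. Multiplying these bounds proves the corollary. □

## 7 Conclusions

We gave an elementary proof of Lei's optimistic bound for gradients, with fewer assumptions and smaller logarithmic factors. The self-bounding condition lets one coarse cover determine the loss derivatives up to a constant factor, after which the basic Rademacher argument already gives the optimistic rate. The proof relies on this multiplicative stability, so it does not by itself cover the general smooth losses of [16]. The remaining factors of $\log n$ all come from counting the cells.
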